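# Limits of Learning Sparse Linear Dynamics from Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear systems are often not identifiable from an experiment, because the experiment leaves part of the state space unexplored. Existing results of this kind allow the competing explanations to be dense. They leave open whether a sparse system can be told apart from other *sparse* systems. We answer this question for every interaction graph and every excitation pattern, with generic weights. The sparsest systems consistent with the data are exactly those that choose, for each variable, a basis of the closure of its true parents. For dense initial states we give a rank formula for this closure. Deciding uniqueness from the graph is equivalent to symbolic determinant identity testing, so an efficient randomized test exists, while an efficient deterministic one would imply new circuit lower bounds. In random networks of constant degree, $o(n)$ experiments determine almost no coupling without a prior. With the sparsity prior, one trajectory determines an explicit fraction of the equations, which tends to one as the degree grows. With $R$ trajectories, the whole system becomes identifiable at the sharp degree threshold $(\log n)/R$.

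## 1 Introduction

Models learned from time series are often read as statements about which variable drives which. This reading is justified only if the data single out one model. Since many natural systems are sparse, methods such as SINDy [1] settle ambiguities by preferring the model with the fewest terms.

The identifiability theory of linear systems does not yet account for this preference. A trajectory determines the system on the invariant subspace that it explores, and nowhere else. This was shown for autonomous systems in [2, 3] and for controlled systems by Ulusarslan, Kilbertus and Schneider [4]. Casolo, Becker and Kilbertus [5] ask when a system can be inferred from a trajectory under the assumption that it is sparse, and prove that random systems of mean degree below $\log n$ are unidentifiable. However, the characterizations in [4] and [5] compare the truth with *all* matrices. They do not say whether the sparsest model is correct, or which of its edges can be trusted.

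We resolve this question for generic weights. Our contributions are:

1. a description of all sparsest consistent systems, for arbitrary graphs, initial supports and input patterns (Theorem 3.2);
2. a rank formula for the resulting criterion (Theorem 3.4) and its exact computational complexity (Theorem 3.6);
3. the limits of recovery in sparse random systems, with and without the sparsity prior (Theorems 4.1–4.3).

## 2 Problem Statement

**Problem Setting.** We observe the full state of
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
without noise, in $R\ge1$ experiments. The initial states are the columns of $X_0\in\mathbb R^{n\times R}$. Put $Z=[X_0\ B]$ and
$$\mathcal K=[Z,\ AZ,\ \dots,\ A^{n-1}Z].$$
The column space $V$ of $\mathcal K$ is the *visible subspace*.

We assume that each experiment is informative in the sense of [4]. This is automatic without inputs, and it holds for inputs that are persistently exciting of order $n+1$. By the experiment-conditional identifiability theorem of [4], applied to each experiment, $(\tilde A,\tilde B)$ reproduces the data if and only if
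$$\tilde B=B\quad\text{and}\quad \tilde A|_V=A|_V. \tag{1}$$
This condition separates over rows. If $a_i$ is row $i$ of $A$, we call a row vector $\alpha$ *consistent* for $i$ when $(\alpha-a_i)\mathcal K=0$.

**Graphs and Genericity.** The graph of $A$ has an edge $j\to i$ when $A_{ij}\ne0$. Loops are allowed. We write $P_i$ for the set of parents of $i$, and call a node without parents a *root*. A node is *excited* if its row of $Z$ is nonzero. It is *reachable* if it is excited or descends from an excited node.

The pair $(A,Z)$ is *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. For any zero pattern, this holds almost surely when the nonzero entries have a joint density, as in the sparse-continuous ensembles of [4, 5]. Normalizing the initial states does not change $V$. We assume genericity throughout. A polynomial in the entries with rational coefficients then vanishes only if it vanishes for all weights on the same pattern.

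**Objective.** Row $i$ is *sparsely identifiable* if $a_i$ is the only consistent row with at most $|P_i|$ nonzero entries. The system is sparsely identifiable if every row is. Equivalently, every other solution of (1) has more nonzero entries than $A$. The learner does not know the graph. We want to decide when this property holds, and to describe the sparsest solutions when it fails.

## 3 Theoretical Analysis

We first describe the sparsest consistent systems. We then relate the description to the graph and determine how hard it is to test. All proofs are in Appendix A.

**The Closure of a Parent Set.** Let $\varphi_j$ be row $j$ of $\mathcal K$. The vectors $\varphi_j$ satisfy the same linear relations as the observed signals $x_j(\cdot)$, taken jointly over all experiments.

**Definition 3.1 (Closure).** For $S\subseteq[n]$, let
$$r(S)=\dim\operatorname{span}\{\varphi_j:j\in S\},\qquad \operatorname{cl}(S)=\{l:r(S\cup\{l\})=r(S)\}.$$
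The set $S$ is *independent* if $r(S)=|S|$. A *basis* of $S$ is an independent subset of size $r(S)$.

By genericity these notions depend only on the zero pattern, and $\varphi_j\neq0$ exactly when $j$ is reachable.

Every basis of $\operatorname{cl}(P_i)$ can replace the true parents in the equation for $\dot x_i$. The difficulty is to rule out other replacements. In regression with a fixed design, generic coefficients do this immediately. Here the design $\mathcal K$ is itself generated by the coefficients. In fact, a consistent row can exist whose signals do not span those of the parents (Appendix B). The next theorem shows that such a row is never a sparsest one.

**Theorem 3.2 (The sparsest consistent systems).** *Let $(A,Z)$ be generic, with any zero pattern, and let $i\in[n]$.*

1. *The minimum number of nonzero entries in a consistent row is $r(P_i)$.*
2. *The supports of the sparsest consistent rows are exactly the bases of $\operatorname{cl}(P_i)$. Each basis supports exactly one consistent row.*

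*The sparsest consistent systems are obtained by making these choices independently in each row.*

**Corollary 3.3 (Identifiable equations and edges).**

1. *Row $i$ is sparsely identifiable if and only if $P_i\cup\{l\}$ is independent for every reachable $l$, and $P_i$ is independent.*
2. *A true edge $j\to i$ occurs in every sparsest consistent system if and only if $j$ lies in every basis of $\operatorname{cl}(P_i)$. It then always has its true weight.*
3. *A false edge $j\to i$ occurs in some sparsest consistent system if and only if $j$ is reachable and $j\in\operatorname{cl}(P_i)$.*

These conditions can be checked without knowing the truth. If $Q$ is the support of any one sparsest fit, then $\operatorname{cl}(Q)=\operatorname{cl}(P_i)$, and $\operatorname{cl}(Q)$ is computed from the observed signals.

**From Closure to the Graph.** Call $X_0$ *dense* if it has no zero entry. Let $A^k[S]$ consist of the rows of $A^k$ indexed by $S$, and define the *defect*
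$$\delta_k(S)=|S|-\operatorname{rank}A^k[S].$$
Without inputs, it counts the independent combinations of the signals in $S$ that are polynomials of degree less than $k$ for every initial state. Across $R$ experiments, such polynomials form a space of dimension $kR$. This dimension count turns out to be the only source of dependence.

**Theorem 3.4 (Rank formula).** *If $X_0$ is dense and $m=0$, then for every $S\subseteq[n]$,*
$$r(S)=\min_{k\ge0}\big(kR+\operatorname{rank}A^k[S]\big).$$
*In particular, $S$ is independent if and only if $\delta_k(S)\le kR$ for all $k\ge1$.*

**Corollary 3.5 (Defect criterion).** *Let $X_0$ be dense. For any input pattern, row $i$ is sparsely identifiable if*
$$\delta_k(P_i)<kR\qquad\text{for all }k\ge1. \tag{2}$$
*If $m=0$ and some root lies outside $P_i$, then (2) is also necessary.*

The graph bounds the defect from both sides. Let $N_k(S)$ count the nodes of $S$ at which no walk with $k$ edges ends. Let $D_k(S)$ be the maximum number of vertex-disjoint directed paths with $k$ edges that end in $S$. Then
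$$N_k(S)\le\delta_k(S)\le|S|-D_k(S). \tag{3}$$
The first bound counts zero rows of $A^k$. The second follows by setting the weights on the paths to one and all others to zero. The bounds agree when the ancestry of $S$ is a forest up to depth $k$.

For example, one trajectory with dense initial state identifies every system in which each node has exactly one parent. This includes a star with a loop at its center, whose visible subspace has dimension two for every $n\ge2$. For any graph of maximum in-degree $\Delta$, $\Delta+1$ dense experiments suffice.

**Tests for Sparse Identifiability.** One might hope for a matching or flow criterion that is exact on all graphs, like Lin's criterion for structural controllability [6]. The obstacle is *symbolic determinant identity testing* (SDIT): given a square matrix whose entries are $0$, $\pm1$ or variables, decide whether its determinant is a nonzero polynomial.

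**Theorem 3.6 (Complexity).** *Given the zero pattern, each of the following problems is equivalent to SDIT under polynomial-time many-one reductions:*

1. *deciding whether the system is sparsely identifiable;*
2. *deciding whether a given set of nodes is independent.*

*Both remain SDIT-hard for $R=1$, $m=0$ and a dense initial state.*

Both problems can therefore be solved in randomized polynomial time, by substituting random integer weights. On the other hand, suppose that non-identifiability always had a certificate checkable in deterministic polynomial time, such as a small cut. Then identically zero determinants would have such certificates too. By Valiant [7] and Kabanets and Impagliazzo [8], either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent would have no polynomial-size arithmetic formulas.

Problem 2 is structural output controllability of $(A,Z)$ with the given nodes as outputs [9]. The theorem thus also determines the complexity of that classical problem.

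## 4 Sparse Random Systems

We now let each entry of $A$ be nonzero independently with probability $c/n$. The nonzero entries of $(A,Z)$ are independent and have densities, unless stated otherwise.

### 4.1 Recovery at Constant Degree

Without a prior, (1) determines $A_{ij}$ if and only if the coordinate vector $e_j$ lies in $V$.

**Theorem 4.1 (Without a prior).** *Fix $c>0$. Let $Z$ be any matrix with $o(n)$ columns, possibly chosen with knowledge of $A$. Then*
$$\mathbb E\,\big|\{j:e_j\in V\}\big|=o(n).$$
*Consequently, the fraction of nonzero couplings determined by (1) tends to zero in probability.*

So however large the fixed degree is, the information in the visible subspace concerns almost no individual edge. The sparsity prior changes this completely. Define
$$q_0=0,\qquad q_{k+1}=e^{-c(1-q_k)},\qquad q=\lim_k q_k .$$
Here $q$ is the extinction probability of a Poisson$(c)$ branching process. Let $\Pi$ be a Poisson counting process of rate one.

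**Theorem 4.2 (With the sparsity prior).** *Fix $c>0$ and $R\ge1$. Let $X_0$ be dense, and let $B$ be supported on a fixed set of $o(n)$ rows. The fraction of sparsely identifiable rows converges in probability to*
$$\theta_R(c)=\mathbb P\big(\Pi(cq_k)<kR\ \text{ for all }k\ge1\big).$$
*With probability tending to one, these rows contain at least a fraction $(1-q)\theta_R(c)-o(1)$ of the nonzero couplings.*

The formula gives
$$\mathbb P\big(\Pi(cq)<R\big)\le\theta_R(c)\le\mathbb P\big(\Pi(ce^{-c})<R\big).$$
In particular, $1-\theta_1(c)\sim ce^{-c}$ as $c\to\infty$. The table evaluates these bounds.

| Mean degree $c$ | 2 | 3 | 5 |
|---|---|---|---|
| One trajectory, $\theta_1$ | 0.666–0.763 | 0.836–0.862 | 0.965–0.967 |
| Two trajectories, $\theta_2$ | ≥ 0.936 | ≥ 0.985 | ≥ 0.999 |

### 4.2 Recovery of the Full System

**Theorem 4.3 (Sharp threshold).** *Fix $R\ge1$, let $X_0$ be dense, and let $m=0$. Suppose that $c/\log n\to\gamma\in(0,\infty)$ and $(R,\gamma)\ne(1,1)$. Then*
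$$\mathbb P(\text{the system is sparsely identifiable})=\exp\!\Big(-\frac{n\,(ce^{-c})^R}{R!}\Big)+o(1).$$
*The limit is $1$ if $\gamma>1/R$ and $0$ if $\gamma<1/R$. For $R\ge2$ and $c=\frac{\log n}{R}+\log\frac{\log n}{R}+t$, the limit is $\exp(-e^{-Rt}/R!)$.*

Take $c=\gamma\log n$ with $\gamma<1$. Without a prior, full identifiability needs at least as many experiments as there are roots, which is $(1+o(1))n^{1-\gamma}$. With the sparsity prior, $\lfloor1/\gamma\rfloor+1$ experiments are necessary and sufficient.

## 5 Related Work

The closest works are [4] and [5]. The first supplies (1) and notes that prior knowledge can be included by intersecting the consistent set with the prior. Theorem 3.2 determines the sparsest elements of that set. The second proves the threshold $c=\log n$ for the unrestricted prior. Theorem 4.3 shows how this threshold moves under sparsity, and Theorems 4.1 and 4.2 describe what can be learned far below it.

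Uniqueness of sparse solutions for a fixed design is classically studied through the spark [10]. Recovery guarantees for sparse dynamics have also been obtained from many short trajectories with random initial states [11]. Our criterion is necessary and sufficient, applies to a single trajectory, and accounts for the dependence of the design on the unknown coefficients. Gill and Li [12] describe networks that produce the same partial measurements and seek the one least similar to the truth. We observe the full state and seek the sparsest one.

Several of our tools are classical. Lemma A.1 is a known fact of structural control [6, 13], for which we include a short proof. The perturbation step in the proof of Theorem 3.4 is standard for spaces of matrices [14]. Lemma A.2 extends Poljak's theorem on ranks of matrix powers [15], and Theorem 4.1 uses the locality of maximum matchings [16]. Murota and Poljak [9] gave graph-theoretic bounds for structural output controllability. To our knowledge, no exact criterion or hardness result was known for the general problem.

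## 6 Discussion

For a generic linear system, the ambiguity left by sparse regression is exactly the freedom to exchange the true parents for another basis of their closure. In sparse random networks this freedom is absent from most equations once the degree is moderately large, although the unrestricted problem determines almost no coupling.

The results concern exact, full-state observations and generic weights. Tied weights, such as those imposed by conservation laws, are not covered. We do not bound the sensitivity to noise. We also do not give an efficient algorithm for finding a sparsest row in general: exhaustive search takes $n^{O(\Delta)}$ operations at in-degree $\Delta$.

## A Proofs

We write $\mathbb R^S$ for the vectors supported on $S$, and $V^\perp$ for the row vectors that annihilate $V$.

**Lemma A.1 (Nonzero modes are visible).** *If $(A,Z)$ is generic and every node is reachable, then $A$ induces a nilpotent map on $\mathbb R^n/V$.*

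*Proof.* Otherwise there are $\lambda\ne0$ and a complex row vector $w\ne0$ with $wA=\lambda w$ and $wZ=0$. Let $S$ be the support of $w$, and scale one entry of $w$ to $1$. Then $\mathbb Q(w,\lambda)$ has transcendence degree at most $|S|$.

For $j\in S$ we have $\sum_{i\in S}w_iA_{ij}=\lambda w_j\ne0$, so column $j$ of $A$ has a nonzero entry in a row of $S$. By reachability, one further column has a nonzero entry in a row of $S$. It is either a column of $Z$ or a column $j\notin S$ of $A$.

In each of these $|S|+1$ columns, the corresponding equation expresses one nonzero entry through $w$, $\lambda$ and the other entries of that column. If $(A,Z)$ has $E$ nonzero entries, their transcendence degree is therefore at most $E-(|S|+1)+|S|<E$. This contradicts genericity. ∎

### Proof (Theorem 3.2): The sparsest consistent systems

Unreachable nodes have $\varphi_j=0$, so they occur in no basis and in no sparsest row. If $i$ is unreachable, so are its parents, and the zero row is the unique sparsest row. We may therefore delete the unreachable nodes. Then $\varphi_j\ne0$ for all $j$.

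Write $a=a_i$ and $P=P_i$. Let $K_0$ be the field generated by the entries of $Z$ and the entries of $A$ outside row $i$. Let $K_1$ be generated over $K_0$ by the entries of all the matrices $A^tZ$.

**1. The data carry $r(P)$ parameters.** The entries of $a$ satisfy the linear equations
$$a\,A^tZ=e_i^\top A^{t+1}Z\qquad(0\le t<n).$$
These have coefficients in $K_1$ and rank $r(P)$ in the unknowns $(a_j)_{j\in P}$. Hence $\operatorname{trdeg}(K_0(a)/K_1)\le|P|-r(P)$. Since $\operatorname{trdeg}(K_0(a)/K_0)=|P|$, we obtain
$$\operatorname{trdeg}(K_1/K_0)\ge r(P). \tag{4}$$

**2. A sparsest alternative is itself generic.** Let $\alpha$ be a consistent row with support $Q$. Put $y=\alpha-a$ and $\tilde A=A+e_iy$. Since $y\in V^\perp$, we have $\tilde A^tZ=A^tZ$ for all $t$. Thus $K_1\subseteq K_0(\alpha)$, and (4) gives
$$|Q|\ge\operatorname{trdeg}(K_0(\alpha)/K_0)\ge r(P). \tag{5}$$

The vector $a\mathcal K$ lies in the span of $\{\varphi_j:j\in P\}$. So each basis of $\operatorname{cl}(P)$ contains the support of exactly one consistent row. By (5), that support is the entire basis. This proves part 1 and one direction of part 2.

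Now suppose that $|Q|=r(P)$. Equality holds in (5), so the nonzero entries of $\alpha$ are algebraically independent over $K_0$. Hence $(\tilde A,Z)$ is generic for its own pattern. Its matrix $\mathcal K$ is unchanged and has no zero row, so all of its nodes are reachable.

**3. The two systems have the same spectrum.** The matrices $A$ and $\tilde A$ agree on $V$. By Lemma A.1, both are nilpotent on $\mathbb R^n/V$. Their characteristic polynomials are therefore equal. The determinant identity
$$\det(zI-\tilde A)=\det(zI-A)\,\big(1-y(zI-A)^{-1}e_i\big)$$
now gives $yA^te_i=0$ for all $t$. We also have $yA^tZ=0$. Hence $y$ annihilates the smallest $A$-invariant subspace $W$ that contains $e_i$ and the columns of $Z$.

**4. The dependence on row $i$ disappears.** A subspace containing $e_i$ is invariant under $A$ if and only if it is invariant under $A-e_ia$. Therefore $W$ is defined over $K_0$, and so is the space of row vectors $L=\mathbb R^Q+W^\perp$.

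We have $a=\alpha-y\in L$. The entries $(a_j)_{j\in P}$ are linearly independent over $K_0$, so a linear form over $K_0$ that vanishes at $a$ vanishes on $\mathbb R^P$. Since $V\subseteq W$, it follows that
$$\mathbb R^P\subseteq L\subseteq\mathbb R^Q+V^\perp .$$
This says that $P\subseteq\operatorname{cl}(Q)$. As $|Q|=r(P)$, the set $Q$ is a basis of $\operatorname{cl}(P)$. The final assertion holds because (1) separates over rows. ∎

### Proof (Corollary 3.3): Identifiable equations and edges

Row $i$ is sparsely identifiable exactly when $P_i$ is the only basis of $\operatorname{cl}(P_i)$. This is part 1. An element of $\operatorname{cl}(P_i)$ lies in some basis exactly when $\varphi_j\ne0$, which gives part 3.

The first assertion of part 2 is immediate from the theorem. For a sparsest row $\alpha$, the difference $\alpha-a_i$ is a linear relation among $\{\varphi_l:l\in\operatorname{cl}(P_i)\}$. An element of every basis has coefficient zero in every such relation, so $\alpha_j=A_{ij}$. ∎

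### Proof (Theorem 3.4): Rank formula

Let $\mathcal E=\mathbb C(z)/\mathbb C[z]$. For a monic polynomial $f$, let $\mathcal E_f$ be the kernel of multiplication by $f$ on $\mathcal E$. It has dimension $\deg f$.

For $X\in\mathbb C^{n\times R}$ and a row vector $y$, define
$$\Phi_X(y)=y(zI-A)^{-1}X\in\mathcal E^R.$$
Then $\Phi_X(yf(A))=f\,\Phi_X(y)$. With $Y=\mathbb C^S$ and $\Phi=\Phi_{X_0}$, we have $r(S)=\dim\Phi(Y)$. We first prove
$$\dim\Phi(Y)=\min_{f\text{ monic}}\big(R\deg f+\dim Yf(A)\big). \tag{6}$$

**1. Upper bound.** Multiplication by $f$ maps $\Phi(Y)$ onto $\Phi(Yf(A))$, with kernel inside $\mathcal E_f^R$. This gives "$\le$" in (6).

**2. Equality.** Choose a monic $f$ of maximal degree with $\mathcal E_f^R\subseteq\Phi(Y)$, where $f=1$ is allowed. Put $Y'=Yf(A)$. It suffices to show that $\Phi$ is injective on $Y'$.

The minimal polynomial of $A$ annihilates $\Phi(Y)$, so $f$ divides it. Hence $Y'$ is defined over the algebraic closure of the field generated by the entries of $A$. The entries of $X_0$ are algebraically independent over this field. Therefore $\Phi|_{Y'}$ has maximal rank among all the maps $\Phi_X|_{Y'}$.

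Suppose that $0\ne y\in Y'$ and $\Phi(y)=0$. We claim that $\Phi_X(y)\in\Phi(Y')$ for every $X$. If not, choose $y_1,\dots,y_d\in Y'$ whose images form a basis of $\Phi(Y')$. For small $\varepsilon\ne0$, the map $\Phi+\varepsilon\Phi_X=\Phi_{X_0+\varepsilon X}$ sends $y_1,\dots,y_d,y/\varepsilon$ to independent vectors. This contradicts maximality of the rank.

Let $g$ be the monic polynomial of least degree with $yg(A)=0$, so that $\deg g\ge1$. The vectors $yA^t$ with $t<\deg g$ are independent. Hence $\{\Phi_X(y):X\}$ has dimension $R\deg g$ and equals $\mathcal E_g^R$. By the claim,
$$\mathcal E_g^R\subseteq\Phi(Y')=f\,\Phi(Y).$$
Now take $e\in\mathcal E_{fg}^R$. Then $fe=fe'$ for some $e'\in\Phi(Y)$, and $e-e'\in\mathcal E_f^R\subseteq\Phi(Y)$. Thus $\mathcal E_{fg}^R\subseteq\Phi(Y)$, contrary to the choice of $f$. This proves (6).

**3. Only the eigenvalue zero matters.** Apply Lemma A.1 to $A$ and the first column of $X_0$. No left eigenvector with eigenvalue $\lambda\ne0$ annihilates this column, so $\dim\ker(A-\lambda I)\le1$.

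Removing a factor $z-\lambda$ from $f$ therefore raises $\dim Yf(A)$ by at most one, while it lowers $R\deg f$ by $R\geq1$. So the minimum in (6) is attained at some $f=z^k$. ∎

### Proof (Corollary 3.5): Defect criterion

For every node $l$ we have $\delta_k(P_i\cup\{l\})\le\delta_k(P_i)+1$. Under (2), Theorem 3.4 shows that every set $P_i\cup\{l\}$ is independent when $m=0$. Inputs add columns to $\mathcal K$ and so preserve independence. Corollary 3.3 applies.

If $l\notin P_i$ is a root, then $\delta_k(P_i\cup\{l\})=\delta_k(P_i)+1$ for all $k\ge1$. This gives necessity. ∎

### Proof (Theorem 3.6): Complexity

**1. Reduction to SDIT.** A set $S$ is independent exactly when the linear system
$$y_0\in\mathbb R^S,\qquad y_{t+1}=y_tA\ \ (t<n-1),\qquad y_tZ=0\ \ (t<n)$$
has only the zero solution. Its coefficient matrix has entries $0$, $\pm1$ and variables, and it has at least as many equations as unknowns. Complete it to a square matrix with fresh variables. The determinant is a nonzero polynomial exactly when $S$ is independent.

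By Corollary 3.3, sparse identifiability is a conjunction of $O(n^2)$ such conditions. A block diagonal matrix expresses this conjunction.

**2. Normal form.** Let $M$ be an SDIT instance. Replace an entry $-1$ in position $(g,h)$ by $0$, and add a new row and column $*$ with ones in positions $(g,*)$, $(*,*)$ and $(*,h)$. Taking a Schur complement shows that the determinant is unchanged.

After removing every $-1$, replace every $1$ by one new variable. This homogenizes the determinant. We may thus assume that $M$ is $N\times N$, with $N\ge2$, and that its entries are zeros or variables $w_d$. Index its rows and columns from $0$.

**3. Reusing a weight through delays.** Put $K=N^2$. Start with a directed cycle $0\to1\to\dots\to2K-1\to0$. The space $\mathcal C$ of row vectors supported on the cycle is invariant under $A$, and $A$ is invertible on it. Rescale its coordinate vectors to a basis $\epsilon_0,\dots,\epsilon_{2K-1}$ with $\epsilon_\tau A=\epsilon_{\tau-1}$ for $\tau\ge1$.

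A *filter* is a new path $F_0\to\dots\to F_{K-1}$ whose first node has a prescribed set of parents on the cycle. Write $e_{F_0}^\top A=\sum_\tau f_\tau\epsilon_\tau$. The coefficients $f_\tau$ of all filters are jointly algebraically independent. Provided that every index $\tau+t$ is less than $2K$,
$$e_{F_t}^\top A^K=(\text{nonzero scalar})\cdot\Big(\sum_\tau f_\tau\epsilon_{\tau+t}\Big)A^{K-1}.$$
We say that $F_t$ *represents* $\sum_\tau f_\tau\epsilon_{\tau+t}$.

For $0\le g,h<N$, put $u_{gh}=\epsilon_{gN+h}$ and $v_{gh}=\epsilon_{K+gN+h}$. Attach the following filters and select the indicated nodes.

| Parents of $F_0$ | Selected indices $t$ | Represented vector |
|---|---|---|
| $0,\ N$ | $gN+h$ with $g\le N-2$ | $\alpha u_{gh}+\beta u_{g+1,h}$ |
| $0,\ K$ (one filter for each $w_d$) | $gN+h$ with $M_{gh}=w_d$ | $\alpha_du_{gh}+\beta_dv_{gh}$ |
| $K$ | $gN+h$ with $M_{gh}=0$ | $\eta\,v_{gh}$ |
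| $K,\dots,K+N-1$ | $gN$ | $\sum_h\sigma_hv_{gh}$ |

This selects $2K$ nodes. To test independence of the represented vectors, regard $u_{gh}$ and $v_{gh}$ as scalar unknowns and set all $2K$ expressions to zero. Let $\omega_d=-\alpha_d/\beta_d$. The first three families give
$$u_{gh}=(-\alpha/\beta)^gu_{0h},\qquad v_{gh}=M_{gh}(\omega)\,u_{gh}.$$
The last family then becomes $\sum_hM_{gh}(\omega)\,\sigma_hu_{0h}=0$ for every $g$. The $\omega_d$ are algebraically independent. Hence the selected rows of $A^K$ are independent if and only if $\det M\not\equiv0$.

**4. Amplification.** Take $K+1$ disjoint copies of this graph. Add a node $i$ whose parent set $P$ consists of all selected nodes. Take $R=1$, $m=0$ and a dense initial state.

If $\det M\equiv0$, then $\delta_K(P)\ge K+1$. By Theorem 3.4, $P$ is dependent, so the system is not sparsely identifiable.

If $\det M\not\equiv0$, then $\delta_K(P)=0$. This implies $\delta_k(P)=0$ for $k\le K$. It also implies $\delta_k(P)=0$ for $k>K$, since $A$ is invertible on each copy of $\mathcal C$. Every other parent set is a set of cycle nodes or a single filter node, and also has zero defect for all $k$. So $P$ is independent, and the system is sparsely identifiable by Corollary 3.5.

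The construction has polynomial size, which proves both hardness claims. ∎

### Proof (Theorem 4.1): Without a prior

For $k\ge1$, form the layered graph on $[n]\times\{0,\dots,k\}$ with an edge $(j,t)\to(i,t+1)$ for each edge $j\to i$. Let $F_k(T)$ be the maximum number of vertex-disjoint paths from layer $0$ to $T\times\{k\}$, and put $F_k=F_k([n])$. By the Cauchy–Binet formula, a nonzero minor of $A^k$ yields a family of such paths of the same size. Hence
$$\operatorname{rank}A^k\le F_k. \tag{7}$$

**Lemma A.2.** *For generic $A$ and every $I\subseteq[n]$,*
$$\dim\Big(\operatorname{Im}A^k+\sum_{t<k}A^t\,\mathbb R^I\Big)\ge|I|+F_k([n]\setminus I).$$

*Proof.* Form a bipartite graph with vertices $j^+$ for all $j$, and $i^-$ for $i\notin I$. For each edge $j\to i$ with $i\notin I$, include $j^+i^-$ with weight $k$. For each $i\notin I$, include an *idle* edge $i^+i^-$ with weight $k-1$.

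Take a maximum-weight matching. Let it have $e$ ordinary edges and $u$ idle edges, so that its weight is $w=ke+(k-1)u$. The ordinary edges partition the $n-u$ non-idle nodes into cycles and $n-u-e$ paths, counting isolated nodes as paths. Exactly $|I|$ of the paths start in $I$.

Specialize $A$ to the $0/1$ matrix of these edges. The subspace in the lemma then contains the coordinate vectors of all non-idle nodes, except possibly the first $k$ nodes of each path that does not start in $I$. Its generic dimension is therefore at least
$$n-u-k(n-u-e-|I|)=w-(k-1)n+k|I|. \tag{8}$$

By Egerváry's theorem [17], the vertices carry nonnegative integers $\pi_j^+$ and $\pi_i^-$ with total $w$, such that the values at the ends of each edge sum to at least its weight. Set $\pi_i^-=k-1$ for $i\in I$. In the layered graph, delete $(i,t)$ whenever $k-\pi_i^+\le t\le\pi_i^-$. The number of deleted vertices is at most
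$$\sum_{i=1}^n(\pi_i^++\pi_i^--k+1)=w-(k-1)n+(k-1)|I|. \tag{9}$$

Consider a walk $i_0,\dots,i_k$ with $i_k\notin I$. Let $t$ be the first index with $t\ge k-\pi^+_{i_t}$, which exists because $t=k$ qualifies. If $t=0$ or $i_t\in I$, then clearly $t\le\pi^-_{i_t}$. Otherwise, minimality of $t$ gives $t\le k-\pi^+_{i_{t-1}}\le\pi^-_{i_t}$. In all cases the walk meets a deleted vertex.

So (9) bounds $F_k([n]\setminus I)$ from above. Comparing with (8) proves the lemma. ∎

**1. A deterministic bound.** Let $J=\{j:e_j\in V\}$, and let $Z$ have $s$ columns. Let $T$ be an independent random set that contains each node with probability $1-e^{-c}$. Put $I=J\setminus T$. Invariance of $V$ gives
$$A^t\,\mathbb R^I\subseteq V\subseteq\operatorname{Im}A^k+\operatorname{Im}[Z,\dots,A^{k-1}Z].$$
Lemma A.2 and (7) therefore yield $|I|+F_k(T)\le F_k+ks$. Taking expectations,
$$e^{-c}\,\mathbb E|J|\le\mathbb EF_k-\mathbb EF_k(T)+ks. \tag{10}$$

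**2. Comparison with one more layer.** Let $T'$ be the set of nodes that have a child. Clearly $F_{k+1}\le F_k(T')$. We show that, for fixed $k$,
$$\mathbb EF_k(T')=\mathbb EF_k(T)+o(n). \tag{11}$$

Define a bipartite graph $H(T)$ with out-copies of layers $0,\dots,k-1$ and in-copies of layers $1,\dots,k$. Keep the edges of the layered graph, except those entering $(j,k)$ with $j\notin T$. Also join the two copies of each interior vertex. The usual reduction from disjoint paths to matchings shows that the matching number of $H(T)$ is $(k-1)n+F_k(T)$.

Explore a ball of fixed radius around a random vertex. With probability $1-o(1)$, the exploration reveals a tree in the original graph, so each node is met in only one layer. It never follows an outgoing edge of a node met in layer $k$. For these nodes, the events of having a child are thus asymptotically independent of one another and of the explored tree, each with probability $1-e^{-c}$. The same holds jointly for two random starting vertices. Hence $H(T)$ and $H(T')$ converge locally, in probability, to the same limit.

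Along a locally convergent sequence of finite graphs, the matching number divided by the number of vertices converges to a value determined by the limit [16, Theorem 1]. Applying this along almost surely convergent subsequences proves (11).

**3. Averaging.** By (10) and (11),
$$e^{-c}\,\mathbb E|J|\le\mathbb E(F_k-F_{k+1})+ks+o(n).$$
Average over $1\le k\le K$ and use $0\le F_k\le n$. This gives $e^{-c}\,\mathbb E|J|\le n/K+Ks+o(n)$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\mathbb E|J|=o(n)$.

The sum of the squared out-degrees has expectation $O(n)$. By Cauchy–Schwarz, the expected number of edges leaving $J$ is $o(n)$. The total number of edges is $(c+o(1))n$ with high probability, which gives the last assertion. ∎

### Proof (Theorem 4.2): With the sparsity prior

Fix $K$. Call $i$ *regular* if $|P_i|\le K$, and if the walks with at most $K+1$ edges that end at $i$ start at distinct nodes, none of which is driven directly by $B$. Only $o(n)$ nodes fail the second condition, with high probability. Also with high probability, there are more than $K$ roots that are not driven by $B$.

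Let $i$ be regular and write $N_k=N_k(P_i)$. The bounds in (3) agree for $k\le K$, so $\delta_k(P_i)=N_k$ in that range. For $k>K$ we have $\delta_k(P_i)\le K<kR$. By Corollary 3.5, the row is sparsely identifiable if $N_k<kR$ for all $1\le k\le K$.

Conversely, suppose that $N_k\ge kR$ for some $1\le k\le K$. Take $kR$ of the parents counted by $N_k$, together with an undriven root $l\notin P_i$. Each of these nodes $j$ satisfies $e_j^\top A^k=0$ and $e_j^\top A^tB=0$ for all $t$. Their $kR+1$ vectors $\varphi_j$ are thus supported on the $kR$ columns $X_0,\dots,A^{k-1}X_0$. So $P_i\cup\{l\}$ is dependent, and the row is not sparsely identifiable.

By the standard first and second moment calculation, the empirical law of the ancestries of depth $K+1$ converges in probability to the law of a Poisson$(c)$ branching tree. In this tree, a parent has no incoming walk with $k$ edges with probability $q_k$. Poisson thinning shows that $(N_k)_{k\ge1}$ has the law of $(\Pi(cq_k))_{k\ge1}$. Letting $K\to\infty$ proves the limit.

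Finally, the number of parents with infinite ancestry is Poisson with mean $c(1-q)$ and is independent of all the $N_k$. The expected number of parents, restricted to the event that defines $\theta_R(c)$, is therefore at least $c(1-q)\theta_R(c)$. Truncating at $K$ as above and dividing by the $(c+o(1))n$ edges gives the last assertion. ∎

### Proof (Theorem 4.3): Sharp threshold

Put $p=c/n$ and $\mu=n(ce^{-c})^R/R!$. Let $\mathcal B$ be the event that some node has at least $R$ roots among its parents.

**1. The obstruction.** Any $R+1$ roots are dependent, since their vectors $\varphi_j$ are supported on the $R$ columns of $X_0$. If $\mathcal B$ holds and there are more than $R$ roots, Corollary 3.3 shows that the system is not sparsely identifiable.

**2. There is no other obstruction when $(R+1)\gamma>1$.** Let $K=\lceil\log^2n\rceil$. With high probability all in-degrees are at most $K$. Fix a node $i$ with $|P_i|\le K$, and mark $P_i\cup\{i\}$ as used.

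From each $j\in P_i\setminus\{i\}$ in turn, grow a path backwards for up to $K$ steps. At each step, choose an unused parent of the current endpoint and mark it as used. If there is none, the step fails and the path stops. If $i\in P_i$, assign to it its own loop, which serves as a path of every length in the specialization behind (3).

The incoming edges of each node are examined at most once, and fewer than $K^3$ nodes are used. Each step thus fails with conditional probability at most $(1-p)^{n-K^3}\le2e^{-c}$. There are at most $K^2$ steps, so the probability of at least $R+1$ failures is at most
$$(2K^2e^{-c})^{R+1}=n^{-(R+1)\gamma+o(1)}=o(1/n).$$
With high probability, then, every $i$ satisfies $\delta_k(P_i)\le R<kR$ for $2\le k\le K$. For $k>K$, condition (2) is automatic.

A first step can fail at a non-root only if that node has a used parent and no unused one. This has conditional probability at most $2e^{-c}K^3p$. Summing over all $i$ and all their parents gives $O(K^4ce^{-c})=o(1)$. So with high probability, $\delta_1(P_i)$ is at most the number of roots in $P_i$, for every $i$.

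By Corollary 3.5, outside an event of probability $o(1)$, the system is sparsely identifiable whenever $\mathcal B$ fails.

**3. The probability of $\mathcal B$.** Suppose first that $\gamma\ge1$. Then $R\gamma>1$ by assumption, so $\mu\to0$. A union bound gives $\mathbb P(\mathcal B)\le(1+o(1))\mu\to0$, and Step 2 applies.

Now suppose that $\gamma<1$. With high probability there are $(1+o(1))ne^{-c}$ roots, and this number tends to infinity. Given the set of roots, the other $(1-o(1))n$ nodes have independent parent sets, each conditioned to be nonempty. Each of them has at least $R$ root parents with probability $(1+o(1))(ce^{-c})^R/R!$. Hence
$$\mathbb P(\mathcal B^c)=e^{-\mu}+o(1).$$
If $(R+1)\gamma>1$, Steps 1 and 2 give the formula. Otherwise $\mu\to\infty$, and Step 1 alone gives it. The stated limits follow by evaluating $\mu$. ∎

## B Example

This example shows that Theorem 3.2 cannot be extended from the sparsest consistent rows to all consistent rows. Excite only node 1, with $x_1(0)=1$, in the system
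$$\dot x_1=0,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2,$$
$$\dot x_4=ax_2+bx_3,\qquad \dot x_5=x_4,\qquad \dot x_6=a'x_1+b'x_3,\qquad \dot x_7=x_6 .$$
The weights $a,b,a',b'$ are generic. The other weights and the initial value have been scaled to one by rescaling the variables. Then $x_2=t$, $x_3=t^2/2$, and
$$x_5=\frac{at^3}{6}+\frac{bt^4}{24},\qquad x_6=a't+\frac{b't^3}{6},\qquad x_7=\frac{a't^2}{2}+\frac{b't^4}{24}.$$
For every choice of the weights,
$$a'\,\dot x_4=a\,x_6+b\,x_7-b'\,x_5 .$$
So row 4 has a consistent alternative supported on $\{5,6,7\}$, although the true parent signal $x_2$ is not in the span of $x_5,x_6,x_7$. The relation exists because $x_5$ carries the coefficients of row 4.

This alternative has three terms. The parent set $\{2,3\}$ is independent and equals its own closure, so by Corollary 3.3 the true two-term equation is the unique sparsest one. This holds even though the visible subspace has dimension five and the state space has dimension seven.
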